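# On the Gap Between Linear and Nonlinear Source Key Rates for Secure Storage over Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In secure storage over a graph, $K$ independent sources and a shared source key are encoded into the nodes so that each edge reveals a prescribed set of $M$ sources, or none, and nothing else. The source key capacity is the supremum of the ratio of source size to key size. Its extremal values are known to be attained by linear codes. We show that on general graphs linear codes can miss the capacity by almost the largest possible factor.

For $M=1$ and every $K\ge2$, we construct a bipartite graph with exponentially many nodes on which a nonlinear code needs a key of only $O(\log^6K)$ source lengths. The code has zero error and perfect security, and it exists over every alphabet $\mathbb F_q$. Every linear code on this graph, over any finite field and with any block length, needs at least $\sqrt K/15$ source lengths. For $M=1$, linear codes never need more than $22\sqrt K$, so the largest gap is $\sqrt K$ up to a polylogarithmic factor. For larger $M$, a gap appears even next to the extremal value $1/M$. When $\log^6K\ll M\ll\sqrt K$, there are graphs without common sources whose capacity is $(1-o(1))/M$ and whose linear capacity is $O(1/\sqrt K)$.

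## I. Introduction

Secure storage over graphs [2] models a system in which different pairs of servers have different access rights. The servers are the nodes of a graph. The two servers on an edge must jointly determine the sources written on that edge and must learn nothing about the others. Secrecy is provided by a random source key, and the source key capacity measures how little key is enough.

Li [1] introduced this capacity and studied its extremal values: the rate $1/M$, under a condition on common sources, and the case in which no key is needed. Both are attained by scalar linear codes over a large field. At rate $1/M$, one key of $M$ symbols protects all $K$ sources, however large $K$ is. The capacity away from the extremal values was left open.

The codes in the related work are also linear. This includes the work on symbol rates with and without security [2], [3], and on conditional disclosure of long secrets [4]–[6], which is the bipartite case with $K=1$. Beyond the best rates, [5] studies the linear capacity in place of the capacity. It is therefore important to know whether the linear capacity is a good approximation to the capacity.

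In other problems linear codes are known to be insufficient. Dougherty, Freiling and Zeger [7] found a network with a gap of $11/10$. For index coding with $n$ messages, Lubetzky and Stav [8] obtained a gap of $n^{1-\epsilon}$ against scalar linear codes. Blasiak, Kleinberg and Lubetzky [9] obtained a gap of $n^{\epsilon}$, for some fixed $\epsilon>0$, against linear codes of any block length.

We borrow from these works the idea of joining two instances that favor different characteristics. The converse requires a different method. The proof in [9] amplifies a small gap by lexicographic products, which use the side information of the receivers. Here a decoder sees two nodes and nothing else, and we want the optimal exponent.

### Main Contributions

We first construct, for each prime $p$, a graph with $M=1$ from the points and flats of an affine space over $\mathbb F_p$. It has a scalar linear code over $\mathbb F_p$ with $O(\log^6K)$ key symbols. In every other characteristic, linear codes of any block length need $\Omega(\sqrt K)$ source lengths of key. This converse is the main technical result. Its proof applies random restrictions to the Fourier decomposition of a symmetrized code.

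We then show that a nonlinear code can simulate the $\mathbb F_p$ code with perfect security over any alphabet $\mathbb F_q$, at a constant-factor cost. Joining the graphs for two primes gives a gap of $\Omega(\sqrt K/\log^6K)$ against all linear codes. We extend the construction to $M\le K/4$, where the capacity can be made asymptotically extremal once $M\gg\log^6K$.

Finally, we adapt private coded caching [15], [16] to show that the exponent $1/2$ cannot be improved. All gaps are measured in the number of sources. Our graphs have $2^{O(K\log^6K)}$ nodes.

## II. Problem Statement and Definitions

We use the model of [1]. The sources $W_1,\dots,W_K\in\mathbb F_q^L$ and the source key $\mathcal Z\in\mathbb F_q^{L_Z}$ are independent and uniform. Write $W=(W_1,\dots,W_K)$ and measure entropy in $q$-ary units. Each node $V$ of a graph $G=(\mathcal V,\mathcal E)$ without isolated nodes stores a function of $(W,\mathcal Z)$, also denoted by $V$.

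Each edge $e=\{V_i,V_j\}$ has a label $f(e)\subseteq[K]$. The edge is *qualified* if $|f(e)|=M$, and otherwise $f(e)=\emptyset$. A secure storage code must satisfy, on every edge,

$$\text{(Correctness)}\qquad H\big((W_k)_{k\in f(e)}\mid V_i,V_j\big)=0,\tag{1}$$

$$\text{(Security)}\qquad I\big(V_i,V_j;(W_k)_{k\notin f(e)}\mid (W_k)_{k\in f(e)}\big)=0.\tag{2}$$

Condition (2) says that the law of $(V_i,V_j)$ given $W=w$ depends only on $(w_k)_{k\in f(e)}$.

The source key rate is $R_Z=L/L_Z$. Let $C_q$ be its supremum over all codes with alphabet $\mathbb F_q$, and let $C=\sup_qC_q$ be the *source key capacity*. A code is *linear* if every node stores an $\mathbb F_q$-linear function of $(W,\mathcal Z)$. The *linear capacity* $C_{\rm lin}$ is the supremum of $R_Z$ over all linear codes, all $q$ and all $L$.

### A. Graph Definitions

**Definition 1 (Common Sources [1], [2]).** The set $\mathcal C(V)$ is the intersection of the labels of the edges at $V$. A graph has *no common sources* if $\mathcal C(V)=\emptyset$ for all $V$.

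We recall two facts from [1]. By (2), the law of $V$ given $W=w$ does not depend on $w_k$ for any $k\notin\mathcal C(V)$. In a graph with no common sources, every node is therefore independent of $W$, and

$$H(V)=H(V\mid W)\le L_Z.\tag{3}$$

If such a graph has a qualified edge $e=\{V_i,V_j\}$, then

$$ML=I\big(V_i;(W_k)_{k\in f(e)}\mid V_j\big)\le H(V_i)\le L_Z,\qquad\text{so } C\le 1/M.\tag{4}$$

**Definition 2 (Point–Flat Graph).** Let $p$ be prime, $K\ge2$ and $m\ge0$. The bipartite graph $G_p(K,m)$ has $M=1$ and two kinds of nodes:

- a *point* $A_{a,c}$ for each $(a,c)\in\mathbb F_p^K\times\mathbb F_p^m$;
- a *flat* $B_{b,\Psi}$ for each $b\in\mathbb F_p^K$ and $\Psi\in\mathbb F_p^{K\times m}$.

These two nodes are joined by an edge with label $\{k\}$ if

$$a=b+\Psi c+e_k,\tag{5}$$

where $e_k$ is the $k$-th unit vector. We write $G^*(K,m)$ for the disjoint union of $G_2(K,m)$ and $G_3(K,m)$.

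Every node meets all $K$ labels, so these graphs have no common sources. For $K\ge2$ we set

$$n=\lceil\log_2K\rceil,\qquad J=16(3n+1),\qquad m(K)=2n(n+1)J^4+1=O(\log^6K).\tag{6}$$

## III. Results

### A. $M=1$ and the Choice of the Field

**Theorem 1.** Let $p$ be prime, $K\ge2$ and $m\ge m(K)$. The graph $G_p(K,m)$ has a scalar linear code over $\mathbb F_p$ with $R_Z=1/(m+1)$. Every linear code on it over a finite field of characteristic other than $p$, with any block length, has
$$R_Z\le 15/\sqrt K.$$

The proof is in Section IV. The next two examples give the code and the idea behind the converse.

**Example 1.** Take $L=1$ and a key $(Z_0,\mathbf Z)\in\mathbb F_p\times\mathbb F_p^m$. Store

$$A_{a,c}=Z_0+a^{\mathsf T}W+c^{\mathsf T}\mathbf Z,\qquad B_{b,\Psi}=\big(Z_0+b^{\mathsf T}W,\ \mathbf Z+\Psi^{\mathsf T}W\big).\tag{7}$$

On an edge with label $\{k\}$, (5) gives

$$A_{a,c}=W_k+(1,c^{\mathsf T})\,B_{b,\Psi}.\tag{8}$$

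The symbol $B_{b,\Psi}$ is uniform for every value of $W$, so the edge reveals exactly $W_k$. For $m=0$ this is an extremal code of the kind used in [1].

**Example 2.** In (7), translating a point along a subgroup with $r$ generators produces symbols that span at most $r+1$ dimensions. In another characteristic, translations can be diagonalized. Suppose that a vector has nonzero components on a set $\Omega$ of characters. Its translates along a subgroup span one dimension for each distinct restriction of these characters to the subgroup.

Two distinct characters agree on $r$ random generators with probability $p^{-r}$. The span therefore grows exponentially in $r$ until its dimension is comparable to $|\Omega|$. The converse establishes a form of this fast growth for arbitrary subspaces, with no dependence on their dimension.

### B. $M=1$ and the Gap Between Linear and Nonlinear Codes

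**Theorem 2.** Let $K\ge2$ and $m\ge m(K)$. The graph $G^*(K,m)$ satisfies
$$C_q\ge\frac1{4m+6}\ \text{ for every } q,\qquad C_{\rm lin}\le\frac{15}{\sqrt K}.$$
In particular, for $m=m(K)$ we have $C/C_{\rm lin}=\Omega(\sqrt K/\log^6K)$.

The proof is in Section V.

**Remark 1.** The same graph separates linear from nonlinear codes for the symbol rates of [2] and [3], where the source size is divided by the largest node size. The code of Section V has symbol rate approaching $1/(m+2)$. The converse in Section IV-C uses only correctness and the node sizes. For $K>225$ it bounds the linear symbol rate by $15/\sqrt K$, with or without security.

### C. Arbitrary $M$ and Nearly Extremal Graphs

**Theorem 3.** Let $D,M,K$ be integers with $1\le D\le M\le K/4$, and let $m=m(\lfloor K/D\rfloor)$. There is a bipartite graph with no common sources such that, for every $q$,
$$\frac1{M+(4m+5)D}\le C_q\le\frac1M,\qquad C_{\rm lin}\le\frac{22}{\sqrt{KD}}.$$

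The proof is in Section VI.

**Remark 2.** For $D=1$ and $\log^6K\ll M\ll\sqrt K$, the capacity is $(1-o(1))/M$, while linear codes achieve a vanishing fraction of it. For $D=M$, the gap is $\Omega\big(\sqrt{K/M}/\log^6(K/M)\big)$.

### D. Arbitrary Graphs and the Largest Possible Gap

**Theorem 4.** Every graph has, over every finite field, a linear code with $R_Z\ge1/(22\sqrt{KM})$. Consequently:

1. if $G$ has a qualified edge and no common sources, then $C/C_{\rm lin}\le22\sqrt{K/M}$;
2. if $M=1$ and $G$ has no keyless code, then $C/C_{\rm lin}\le22\sqrt K$.

Thus the gaps in Theorem 2, and in Theorem 3 with $D=M$, are optimal up to polylogarithmic factors. The proof, in Section VII, adapts known caching schemes. A constant rate for $K=1$ is already known from [6].

## IV. Proof of Theorem 1

Example 1 gives the code, so only the converse remains. Throughout, $n$ and $J$ are as in (6), and $\beta=1-2/J$. For subspaces of a finite-dimensional space over a finite field, write
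$$\rho(X)=\dim X,\qquad \rho(X\mid Y)=\dim(X+Y)-\dim Y.$$

Over the complex numbers, configurations of subspaces with many local dependencies can be bounded by spectral methods [10]. These methods are unavailable over finite fields, and we use sampling arguments instead.

### A. A Sampling Lemma

Fix finitely many subspaces $Y_i$ of a space $X$. For a nonnegative weight vector $w$ and a subspace $U\subseteq X$, let
$$c_w(U)=\sum_iw_i\,\rho(Y_i\mid U),\qquad \tau(w)=\min_U\{\rho(U)+c_w(U)\}.$$
The function $c_w$ is nonincreasing in $U$. The dimension formula gives

$$c_w(U+U')+c_w(U\cap U')\le c_w(U)+c_w(U'),\tag{9}$$

$$c_w(U\cap U')-c_w(U)\le\|w\|_1\,\rho(U\mid U').\tag{10}$$

By (9), for $a>0$ the sum of two minimizers of $a\rho(U)+c_w(U)$ is again a minimizer. Hence there is a largest minimizer $U(w,a)$, and every symmetry of the objective preserves it. This is the usual construction behind Harder–Narasimhan filtrations [11].

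The next lemma is in the spirit of Karger's sampling theorem for matroids [12], but has no dependence on dimension. Its proof uses the replace-one argument from learning theory [13].

**Lemma 1 (Sampling).** Let $\xi=\xi_1+\dots+\xi_r$, where the $\xi_j$ are independent nonnegative weight vectors with finitely many values and $\|\xi_j\|_1\le J^{-2}$. Then $\mathbb E\,\tau(\xi)\ge\beta\,\tau(\mathbb E\xi)$.

*Proof:* Let $\delta=J^{-2}$. We first show that for nonnegative $w,v,v'$ with $\|v\|_1\le\delta<a$,

$$U(w+v,a)\subseteq U(w+v',a-\delta).\tag{11}$$

Call these subspaces $U$ and $U'$, and let $d=\rho(U\mid U')$. Then
$$\begin{aligned}
ad&\le c_{w+v}(U\cap U')-c_{w+v}(U)\\
&\le c_w(U\cap U')-c_w(U)+\delta d\\
&\le c_w(U')-c_w(U+U')+\delta d\\
&\le c_{w+v'}(U')-c_{w+v'}(U+U')+\delta d.
\end{aligned}$$
The four steps use the optimality of $U$, then (10), then (9), and then the monotonicity of $c_{v'}$. So $U+U'$ is also a minimizer for $(w+v',a-\delta)$. Since $U'$ is the largest one, (11) follows.

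Let $\xi^{(j)}$ be $\xi$ with $\xi_j$ replaced by an independent copy. By (11), $U(\xi,a)\subseteq U(\xi^{(j)},a-\delta)$. The vector $\xi^{(j)}$ is independent of $\xi_j$ and has the law of $\xi$. Hence
$$\mathbb E\,c_{\xi_j}(U(\xi,a))\ge\mathbb E\,c_{\xi_j}(U(\xi^{(j)},a-\delta))=\mathbb E\,c_{\mathbb E\xi_j}(U(\xi,a-\delta)).$$
Summing over $j$ gives

$$\mathbb E\,c_\xi(U(\xi,a))\ge\mathbb E\,c_{\mathbb E\xi}(U(\xi,a-\delta)).\tag{12}$$

Put $u(a)=\mathbb E\rho(U(\xi,a))$ and $\bar\tau=\mathbb E\tau(\xi)$. For $0<a\le1$ we have $a\,u(a)+\mathbb Ec_\xi(U(\xi,a))\le\bar\tau$, and so $u(a)+\mathbb Ec_\xi(U(\xi,a))\le\bar\tau/a$. Use $U(\xi,a-\delta)$ as a candidate in the definition of $\tau(\mathbb E\xi)$. With (12), this gives
$$\tau(\mathbb E\xi)\le u(a-\delta)-u(a)+\bar\tau/a.$$
Average over $a=1,1-\delta,\dots,1-(J-1)\delta$. The differences telescope, and
$$\tau(\mathbb E\xi)\le\frac{u(1-1/J)}J+\frac{\bar\tau}{1-1/J}\le\frac{J+1}{J-1}\,\bar\tau.$$
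Finally, $(J-1)/(J+1)\ge\beta$. ∎

### B. Invariant Subspaces of Random Subgroups

Let $\Gamma=\mathbb F_p^K\times\mathbb F_p^m$, as an additive group. Let $\mathbb F$ be a finite field of characteristic other than $p$ that contains the $p$-th roots of unity. Suppose that $\Gamma$ acts linearly on an $\mathbb F$-space $T$. We write the action as $t\mapsto t^g$.

For a subgroup $\Lambda\le\Gamma$, let $\widehat\Lambda$ be its group of characters with values in $\mathbb F^\times$. The operators
$$\pi_\chi t=\frac1{|\Lambda|}\sum_{g\in\Lambda}\chi(g)^{-1}t^g,\qquad \chi\in\widehat\Lambda,$$
are the projections of a direct sum decomposition of $T$. This is the only use of the assumption on the characteristic.

The smallest $\Lambda$-invariant subspace containing a subspace $A$ is $\bigoplus_\chi\pi_\chi A$. For $S\subseteq\widehat\Lambda$, let $\pi_S=\sum_{\chi\in S}\pi_\chi$. All these projections commute, including those of different subgroups.

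For a subspace $A\subseteq T$ and $\lambda>0$, define

$$\Phi_\Lambda(A,\lambda)=\min\{\lambda\rho(U)+\rho(A\mid U):\ U\subseteq T\text{ is }\Lambda\text{-invariant}\}.\tag{13}$$

This quantity is nondecreasing in $\Lambda$. We will show that a random subgroup with few generators already comes close to $\Phi_\Gamma$.

**Lemma 2 (Random Generators).** If $\Lambda$ is generated by $r$ independent uniform elements of $\Gamma$ and $r\lambda\ge J^2$, then $\mathbb E\,\Phi_\Lambda(A,\lambda)\ge\beta\,\Phi_\Gamma(A,\lambda)$.

*Proof:* Apply Lemma 1 to the subspaces $Y_g=A^g$, $g\in\Gamma$. Let $\xi_j$ put weight $1/(r\lambda)$ on the $j$-th generator $g_j$.

If $U$ is $\Lambda$-invariant, then $\rho(A^{g_j}\mid U)=\rho(A\mid U)$ for every $j$. Hence $\Phi_\Lambda(A,\lambda)\ge\lambda\tau(\xi)$.

The vector $\mathbb E\xi$ is constant on $\Gamma$, so $U(\mathbb E\xi,1)$ is $\Gamma$-invariant. Hence $\lambda\tau(\mathbb E\xi)=\Phi_\Gamma(A,\lambda)$. ∎

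**Lemma 3 (Random Restrictions).** Fix $\Lambda\le\Gamma$. Let $S\subseteq\widehat\Lambda$ be a random set that contains each character with probability $\theta>0$.

(a) We have $\mathbb E\,\Phi_\Lambda(\pi_SA,\lambda/\theta)\le\Phi_\Lambda(A,\lambda)$.

(b) If the characters are included independently and $\lambda/\theta\le J^{-2}$, then $\mathbb E\,\Phi_\Lambda(\pi_SA,\lambda/\theta)\ge\beta\,\Phi_\Lambda(A,\lambda)$.

*Proof:* For (a), let $U$ attain the minimum in (13). Then $\pi_SU$ is $\Lambda$-invariant, $\mathbb E\rho(\pi_SU)=\theta\rho(U)$, and $\rho(\pi_SA\mid\pi_SU)\le\rho(A\mid U)$.

For (b), pass from $U$ to $A'=A\cap U$, and from $A'$ to $U=\bigoplus_\chi\pi_\chi A'$. This shows that

$$\Phi_\Lambda(A,\lambda)=\min_{A'\subseteq A}\Big\{\rho(A\mid A')+\lambda\sum_\chi\rho(\pi_\chi A')\Big\}.\tag{14}$$

Every subspace of $\pi_SA$ is the image of a subspace of $A$ with the same codimension. Therefore

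$$\Phi_\Lambda(\pi_SA,\lambda/\theta)\ge\min_{A'\subseteq A}\Big\{\rho(A\mid A')+\frac\lambda\theta\sum_{\chi\in S}\rho(\pi_\chi A')\Big\}.\tag{15}$$

Let $X$ be the dual space of $A$, and let $Y_\chi\subseteq X$ be the annihilator of $A\cap\ker\pi_\chi$. If $U$ is the annihilator of $A'$, then $\rho(U)=\rho(A\mid A')$ and $\rho(Y_\chi\mid U)=\rho(\pi_\chi A')$.

For $\xi=(\lambda/\theta)\mathbf 1_S$, the right sides of (15) and (14) are thus $\tau(\xi)$ and $\tau(\mathbb E\xi)$. Lemma 1 applies, with one summand for each character. ∎

Lemma 2 needs more than $1/\lambda$ generators. We now reduce this to $O(J^4\log(1/\lambda))$ by halving the set of characters repeatedly. The pattern resembles the iterated pseudorandom restrictions of Ajtai and Wigderson [14].

**Lemma 4 (Few Generators Suffice).** Let $\nu\ge0$ be an integer and $\lambda\ge2^{-\nu}$. If $\Lambda$ is generated by $2(\nu+1)J^4$ independent uniform elements of $\Gamma$, then for every subspace $A$,
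$$\mathbb E\,\Phi_\Lambda(A,\lambda)\ge\beta^{3\nu+1}\,\Phi_\Gamma(A,\lambda).$$

*Proof:* We use induction on $\nu$. Let $\mu=1/(2J^2)$. If $\lambda\ge\mu$, which includes the case $\nu=0$, then Lemma 2 applies.

Suppose that $\lambda<\mu$. Write $\Lambda=\Lambda_1+\Lambda_2$, where $\Lambda_1$ comes from the first $2J^4$ generators and $\Lambda_2$ from the others. Given $\Lambda_1$, let $S$ be a uniformly random subset of $\widehat{\Lambda}_1$, independent of $\Lambda_2$. Independently of all these, let $R\subseteq\widehat\Gamma$ contain each character independently with probability $\lambda/\mu$. Then
$$\begin{aligned}
\mathbb E\,\Phi_\Gamma(\pi_SA,2\lambda)
&\ge\mathbb E\,\Phi_\Gamma(\pi_R\pi_SA,2\mu)&&\text{Lemma 3(a) for }R\\
&\ge\mathbb E\,\Phi_{\Lambda_1}(\pi_S\pi_RA,2\mu)&&\Lambda_1\le\Gamma\\
&\ge\beta\,\mathbb E\,\Phi_{\Lambda_1}(\pi_RA,\mu)&&\text{Lemma 3(b) for }S,\text{ given }\Lambda_1,R\\
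&\ge\beta^2\,\mathbb E\,\Phi_\Gamma(\pi_RA,\mu)&&\text{Lemma 2, given }R\\
&\ge\beta^3\,\Phi_\Gamma(A,\lambda)&&\text{Lemma 3(b) for }R.
\end{aligned}$$

Next, $\pi_S=\pi_{S'}$, where $S'$ is the set of characters of $\Lambda$ whose restriction to $\Lambda_1$ lies in $S$. Given the generators, each character lies in $S'$ with probability $1/2$. Lemma 3(a) and monotonicity give
$$\mathbb E\,\Phi_\Lambda(A,\lambda)\ge\mathbb E\,\Phi_\Lambda(\pi_SA,2\lambda)\ge\mathbb E\,\Phi_{\Lambda_2}(\pi_SA,2\lambda).$$
The subgroup $\Lambda_2$ is independent of $\pi_SA$. By induction, the last term is at least $\beta^{3\nu-2}\,\mathbb E\,\Phi_\Gamma(\pi_SA,2\lambda)$. Combining the two chains proves the lemma. ∎

The next lemma shrinks a subspace, modulo an invariant part, while preserving most of its use to any decoder. We write $\operatorname{avg}_{g\in\Lambda}$ for the uniform average over $\Lambda$.

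**Lemma 5 (Shrinking).** Let $I_0\subseteq A\subseteq T$ with $I_0$ invariant under $\Gamma$, and let $\lambda\ge2^{-n}$. Let $\Lambda$ be generated by $2(n+1)J^4$ independent uniform elements of $\Gamma$. There are a $\Gamma$-invariant subspace $I\supseteq I_0$ and a subspace $A'\supseteq I$, depending on $\Lambda$, such that

$$\rho(I\mid I_0)\le\rho(A\mid I_0)/\lambda,\qquad\mathbb E\rho(A'\mid I)\le\rho(A\mid I_0)/4.\tag{16}$$

Moreover, for every realization of $\Lambda$ and all subspaces $B,Y\subseteq T$,

$$\operatorname*{avg}_{g\in\Lambda}\rho\big(Y\mid (A')^g+B\big)\le\operatorname*{avg}_{g\in\Lambda}\rho(Y\mid A^g+B)+2\lambda\,\rho(B+Y).\tag{17}$$

*Proof:* Choose a $\Gamma$-invariant $I\supseteq I_0$ that minimizes $\lambda\rho(I\mid I_0)+\rho(A\mid I)$. Comparison with $I_0$ gives the first bound in (16).

Denote images in $T/I$ by bars. Comparison with larger invariant subspaces gives $\Phi_\Gamma(\bar A,\lambda)=\rho(\bar A)$. Since $\beta^{3n+1}\ge1-2(3n+1)/J=7/8$, Lemma 4 gives

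$$\mathbb E\,\Phi_\Lambda(\bar A,\lambda)\ge\tfrac78\rho(\bar A).\tag{18}$$

Let $U$ be the largest minimizer, among all subspaces of $T/I$, of

$$2\lambda\rho(U)+\operatorname*{avg}_{g\in\Lambda}\rho(\bar A^g\mid U).\tag{19}$$

It is $\Lambda$-invariant. Let $A'$ be the preimage in $T$ of $\bar A'=\bar A\cap U$. Comparing $U$ with $0$ in (19) gives $2\lambda\rho(U)\le\rho(\bar A')$. Thus
$$\Phi_\Lambda(\bar A,\lambda)\le\lambda\rho(U)+\rho(\bar A)-\rho(\bar A')\le\rho(\bar A)-\tfrac12\rho(\bar A').$$
With (18), this gives $\mathbb E\rho(\bar A')\le\rho(\bar A)/4$, and the second bound in (16) follows.

For (17), put $Q=\bar B+\bar Y$. For $g\in\Lambda$, put $X=\bar A^g$ and $X'=(\bar A')^g=X\cap U$. Then
$$\begin{aligned}
\rho(\bar Y\mid X'+\bar B)-\rho(\bar Y\mid X+\bar B)&=\rho(X\mid X'+\bar B)-\rho(X\mid X'+Q)\\
&\le\rho(X\mid U)-\rho(X\mid U+Q),
\end{aligned}$$
because $\rho(X\mid X')=\rho(X\mid U)$ and $X'\subseteq U$. Comparing $U$ with $U+Q$ in (19) shows that the right side has average at most $2\lambda\rho(Q)$.

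Finally, $\rho(Y\mid(A')^g+B)=\rho(\bar Y\mid X'+\bar B)$ because $(A')^g\supseteq I$. Also $\rho(\bar Y\mid X+\bar B)\le\rho(Y\mid A^g+B)$ and $\rho(Q)\le\rho(B+Y)$. This proves (17). ∎

### C. Proof of the Converse

Consider a linear code on $G_p(K,m)$ in characteristic other than $p$. Suppose that every node has entropy at most $sL$, where $s\ge1$. By (3) and (4), this holds for $s=L_Z/L$. We show from correctness alone that $s\ge\sqrt K/15$.

**Symmetrization.** Let $T_0$ be the space of linear forms in $(W,\mathcal Z)$. Identify each node and each source with the span of its coordinates in $T_0$. The node spaces have dimension at most $sL$. The source spaces are independent and have dimension $L$.

By (1), $W_k\subseteq A_{a,c}+B_{b,\Psi}$ whenever (5) holds. Extending scalars preserves dimensions and inclusions, so we may assume that the field contains the $p$-th roots of unity.

Let $T=\bigoplus_{x\in\Gamma}T_0$, with the action $(t^g)_x=t_{x+g}$. Define
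$$\mathbf A=\bigoplus_{(a,c)\in\Gamma}A_{a,c},\qquad\mathbf B_\Psi=\bigoplus_{(a,c)\in\Gamma}B_{a-\Psi c,\Psi},\qquad\mathbf W_k=\bigoplus_{x\in\Gamma}W_k.$$
Put $\ell=|\Gamma|L$. The spaces $\mathbf W_k$ are independent, are $\Gamma$-invariant and have dimension $\ell$. The spaces $\mathbf A$ and $\mathbf B_\Psi$ have dimension at most $s\ell$.

Let $\epsilon_k=(e_k,0)\in\Gamma$ and $\Gamma_\Psi=\{(\Psi c,c):c\in\mathbb F_p^m\}$. Applying (5) in each summand gives

$$\mathbf W_k\subseteq\mathbf A^{g+\epsilon_k}+\mathbf B_\Psi\qquad\text{for all }g\in\Gamma_\Psi,\ k\in[K].\tag{20}$$

**Repeated shrinking.** Let $h=\lceil n/2\rceil$ and $\lambda_i=2^{-i}/\sqrt K$ for $0\le i<h$. Then $4^h\ge K$. Also $2^{h-1}<\sqrt K$, so $\lambda_i\ge1/K\ge2^{-n}$.

Start from $A_0=\mathbf A$ and $I_0=0$. Apply Lemma 5 to $(A_i,I_i,\lambda_i)$ with a fresh random subgroup $\Lambda_i$, and call the result $(A_{i+1},I_{i+1})$. By (16),
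$$\mathbb E\rho(A_i\mid I_i)\le4^{-i}s\ell,\qquad\mathbb E\rho(I_h)\le\sum_{i<h}4^{-i}s\ell/\lambda_i\le2s\ell\sqrt K.$$
So $\rho(A_h\mid I_h)+\rho(I_h)/K$ has expectation at most $3s\ell/\sqrt K$. By Markov's inequality, with probability at least $1/2$,

$$\rho(A_h\mid I_h)+\rho(I_h)/K\le6s\ell/\sqrt K.\tag{21}$$

The subgroup $\Lambda=\sum_i\Lambda_i$ has $2h(n+1)J^4\le m-1$ random generators. Their $\mathbb F_p^m$-components are linearly dependent with probability at most $\sum_{j=0}^{m-2}p^{j-m}<1/2$. Fix a realization in which these components are independent and (21) holds. Then $\Lambda\subseteq\Gamma_\Psi$ for some $\Psi$.

Inequality (17) holds for all $B$ and $Y$, and hence for their translates. It therefore remains true when both averages are taken over any one coset of $\Lambda_i$. In particular it holds with averages over $\epsilon_k+\Lambda$, which is a union of such cosets.

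Take $B=\mathbf B_\Psi$ and $Y=\mathbf W_k$, and add these inequalities over $i$. The initial term vanishes by (20), so
$$\operatorname*{avg}_{g\in\epsilon_k+\Lambda}\rho(\mathbf W_k\mid A_h^g+\mathbf B_\Psi)\le2\sum_i\lambda_i\,(s+1)\ell\le\frac{8s\ell}{\sqrt K}.$$
Since $I_h$ is invariant, $\rho(A_h^g\mid I_h)=\rho(A_h\mid I_h)$. It follows that

$$\rho(\mathbf W_k\mid I_h+\mathbf B_\Psi)\le\rho(A_h\mid I_h)+8s\ell/\sqrt K.\tag{22}$$

**Counting dimensions.** The $\mathbf W_k$ are independent, so
$$K\ell\le\rho(I_h)+\rho(\mathbf B_\Psi)+\sum_k\rho(\mathbf W_k\mid I_h+\mathbf B_\Psi).$$
Divide by $K$ and use (21) and (22):
$$\ell\le\frac{s\ell}K+\frac{6s\ell}{\sqrt K}+\frac{8s\ell}{\sqrt K}\le\frac{15s\ell}{\sqrt K}.$$
Hence $s\ge\sqrt K/15$. ∎

## V. Proof of Theorem 2

### A. Proof of the Converse

A linear code on $G^*(K,m)$ restricts to a linear code on each of its two parts. The characteristic of the field differs from at least one of $2$ and $3$, so Theorem 1 applies.

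### B. Proof of Achievability

No edge joins the two parts, so they can use the same key. It suffices to give a code on $G_p(K,m)$, for $p\in\{2,3\}$, with
$$L_Z=(L+2)(4m+6),$$
and then let $L\to\infty$.

The difficulty is that (7) needs an exactly uniform key over $\mathbb F_p$. When $p\nmid q$, no function of finitely many uniform $\mathbb F_q$ symbols has this law. We run two copies of (7) and let each flat open one of them, chosen so that the bias cancels.

**Code Construction.** Let $d=\lceil L\log_pq\rceil$, so that $q^L\le p^d\le q^{L+2}$. Encode each $W_k$ injectively as $X_k\in\mathbb F_p^d$, and fix an injection $\iota:\mathbb F_p^d\to\mathbb F_q^{L+2}$.

Let $\mathcal G=(\mathbb F_p^d)^{m+1}$ and $P=|\mathcal G|$. For $y\in\mathcal G$, let $A_{a,c}(y)$ and $B_{b,\Psi}(y)$ be the symbols obtained by applying (7) in each of the $d$ coordinates, with sources $X_k$ and key $y$. Then
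$$B_{b,\Psi}(y)=y+o_{b,\Psi},$$
where the offset $o_{b,\Psi}\in\mathcal G$ is a function of the sources.

The source key consists of two pads $Z^{(0)},Z^{(1)}\in\mathbb F_q^{L+2}$ and a string $Y$ of $4(L+2)(m+1)$ symbols. The string takes $Q\ge P^4$ values. Write $Q=uP^2+v$ with $0\le v<P^2$. Then $u>v$.

Identify $uP^2$ of the values of $Y$ with the triples $(y_0,y_1,i)\in\mathcal G\times\mathcal G\times[u]$. For the remaining $v$ values, put $y_0=y_1=0$.

The flat $B_{b,\Psi}$ has a selector $\sigma$. It equals $0$ if $Y$ is one of the triples $(-o_{b,\Psi},0,i)$ with $i\le v$, and it equals $1$ otherwise. The nodes store
$$\begin{aligned}
\text{point:}&\quad\big(\iota(A_{a,c}(y_0))+Z^{(0)},\ \ \iota(A_{a,c}(y_1))+Z^{(1)}\big),\\
\text{flat:}&\quad\big(\sigma,\ Z^{(\sigma)},\ B_{b,\Psi}(y_\sigma)\big).
\end{aligned}$$

**Correctness.** On an edge with label $\{k\}$, the decoder removes $Z^{(\sigma)}$ and obtains $A_{a,c}(y_\sigma)$. Equation (8) then gives $X_k$, and hence $W_k$.

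**Security.** Fix the sources and an edge with label $\{k\}$. Write $B=B_{b,\Psi}(y_\sigma)$.

Exactly $v$ values of $Y$ give $\sigma=0$, and for all of them $B=0$. Among the values with $\sigma=1$, each nonzero $y_1$ occurs $uP$ times, and $y_1=0$ occurs $uP+v-v=uP$ times. So $B=y_1+o_{b,\Psi}$ is uniform given $\sigma=1$. The law of $(\sigma,B)$ therefore does not depend on the sources.

Given $Y$, the pad $Z^{(\sigma)}$ and the unopened component of the point are independent and uniform. By (8), the opened component is $\iota\big(X_k+(1,c^{\mathsf T})B\big)+Z^{(\sigma)}$. Thus the law of the two stored symbols depends only on $W_k$, which is (2). ∎

## VI. Proof of Theorem 3

Let $K'=\lfloor(K-2(M-D))/D\rfloor$. Since $K\ge4M$, we have
$$2\le K/(2D)\le K'\le\lfloor K/D\rfloor,$$
and so $m\ge m(K')$. Form $K'$ disjoint blocks of $D$ sources, and two further disjoint blocks $E_1,E_2$ of $M-D$ sources each. Any remaining sources appear on no edge.

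The nodes of the graph are the pairs $(V,y)$, where $V$ is a node of $G^*(K',m)$ and $y\in\{0,1\}^2$. Join $(V,y)$ and $(V',y')$ when $\{V,V'\}$ is an edge of $G^*(K',m)$ and $y,y'$ differ in exactly one coordinate. If that edge has label $\{k\}$ and the coordinate is $i$, the new label is the union of the $k$-th block and $E_i$.

This graph is bipartite, has labels of size $M$, and has no common sources. By (4), $C_q\le1/M$.

**Achievability.** Treat each of the $K'$ blocks as one source of length $DL$, and regard $E_1,E_2$ as vectors in $\mathbb F_q^{(M-D)L}$. Node $(V,y)$ stores the symbol of $V$ from Section V together with
$$Z'+y_1E_1+y_2E_2,$$
where $Z'\in\mathbb F_q^{(M-D)L}$ is an additional independent key.

On an edge, the first components reveal exactly the $k$-th block and the second components reveal exactly $E_i$. The two are independent given the sources, so the code is correct and secure. Its key length is $(DL+2)(4m+6)+(M-D)L$. Letting $L\to\infty$ gives the stated rate.

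**Converse.** Take a linear code. Keep the points with $y=(0,0)$ and the flats with $y=(1,0)$, and set all sources outside the $K'$ blocks to zero. The result is a linear secure storage code on $G^*(K',m)$ with source length $DL$ and the same key. By Theorem 2,
$$\frac L{L_Z}\le\frac{15}{D\sqrt{K'}}\le\frac{15\sqrt2}{\sqrt{KD}}\le\frac{22}{\sqrt{KD}}.\qquad∎$$

## VII. Proof of Theorem 4

We let every node act as both a cache and a server in a version of the schemes of [15], [16]. We then shorten the key by a generic linear map.

**Code Construction.** Work over a sufficiently large extension $\mathbb F$ of the given field. An $\mathbb F$-linear code is also linear over the given field, with the same rate. Index the nodes by $[N]$, and put
$$h=\lceil\sqrt{K/M}\,\rceil,\qquad r=h+1,\qquad L=h^2r^{N-2}.$$

For each $k$, take a polynomial of degree less than $r^N$ whose top $L$ coefficients are $W_k$ and whose other coefficients are fresh key symbols. Evaluate it at $r^N$ distinct points to obtain shares $S_k(x)$, $x\in\mathbb Z_r^N$. All the shares together determine $W_k$. Any $r^N-L$ of them are uniform and independent of $W_k$.

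For nodes $u,v$ and $j\in[M]$, let $S_{uvj}$ be the share array of the $j$-th source on the edge $\{u,v\}$. Let $S_{uvj}=0$ if $u=v$ or if $\{u,v\}$ is not a qualified edge.

Choose distinct elements $\gamma_v\in\mathbb F$. Take fresh key symbols $R(x,t,j)$ and $R'(x,t,j)$ for $x\in\mathbb Z_r^N$, $t\in\mathbb Z_r\setminus\{0\}$ and $j\in[M]$. Node $v$ stores all $S_k(x)$, $R(x,t,j)$ and $R'(x,t,j)$ with $x_v=0$. For every $(x,t,j)$ it also stores
$$T_v(x,t,j)=R(x,t,j)+\gamma_vR'(x,t,j)+\sum_{u:\,x_u=0}S_{uvj}(x+te_u).$$

**Correctness.** Let $\{u,v\}$ be a qualified edge and let $x_u=0$. Node $u$ stores every term of $T_v(x,t,j)$ except $S_{uvj}(x+te_u)$. The edge therefore yields all shares of the desired sources with nonzero $u$-th coordinate. Node $u$ already stores the others.

**Security.** Consider any edge $\{u,v\}$. If $x_u\ne0$ and $x_v\ne0$, the pair $(T_u(x,t,j),T_v(x,t,j))$ is masked by two key symbols that appear nowhere else on the edge. Since $\gamma_u\ne\gamma_v$, this pair is uniform and independent of the sources and of all other symbols on the edge.

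The other stored symbols are functions of $R$, $R'$, the shares of the desired sources, and the shares $S_k(x)$ with $x_u=0$ or $x_v=0$. There are exactly $r^N-L$ such positions $x$, so (2) holds.

**Shortening the Key.** Each node stores $L_V=Kr^{N-1}+2Mhr^{N-1}+Mhr^N$ symbols. Using $M\le K$,
$$\frac{L_V}L=\frac{K(h+1)}{h^2}+M\Big(h+4+\frac3h\Big)\le2\sqrt{KM}+9\sqrt{KM}.$$

Write the symbols on an edge $e$ as $\mathbf F_eW+\mathbf H_e\mathcal Z$. The rank of $\mathbf H_e$ is at most $2L_V$. Let $\Theta$ be a matrix of indeterminates with $2L_V$ columns. For each $e$, the matrix $\mathbf H_e\Theta$ has a nonzero minor of order $\operatorname{rank}\mathbf H_e$.

If $|\mathbb F|>2L_V|\mathcal E|$, the Schwartz–Zippel lemma [17] gives a value of $\Theta$ at which all these minors are nonzero. Then $\mathbf H_e\Theta$ and $\mathbf H_e$ have the same column space for every $e$.

Replace $\mathcal Z$ by $\Theta\mathcal Z'$, with $\mathcal Z'$ uniform in $\mathbb F^{2L_V}$. The law of each edge given $W$ is unchanged, and now $L_Z\le22\sqrt{KM}\,L$.

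**The Gap.** Statement 1 follows from (4).

For statement 2, suppose first that $f(e)=\mathcal C(V_i)\cup\mathcal C(V_j)$ on every edge $e=\{V_i,V_j\}$. Then storing the common sources at each node gives a keyless code, as in [1].

Otherwise, some edge has a label $\{k\}$ that is common to neither endpoint. Let $W_{-k}$ denote the other sources. Each endpoint is independent of $W_k$ given $W_{-k}$, so
$$L=I(V_i;W_k\mid V_j,W_{-k})\le H(V_i\mid W_{-k})=H(V_i\mid W)\le L_Z.$$
Thus $C\le1$, and statement 2 follows. ∎

## VIII. Discussion

Linear codes attain the extremal source key rates, but they do not approximate the capacity of general graphs. For $M=1$, the largest ratio $C/C_{\rm lin}$ lies between $\Omega(\sqrt K/\log^6K)$ and $22\sqrt K$. On the graphs $G^*(K,m(K))$, linear codes need as much key, up to a constant, as they need on the worst graph, although a polylogarithmic key is enough.

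We have not removed the polylogarithmic factor. In particular, we do not know whether a graph with $M=1$ and capacity close to $1$ can have linear capacity $O(1/\sqrt K)$. The constants in (6) are large, so the separation is asymptotic and says nothing about a small number of sources, including conditional disclosure of a single secret. Our results also leave open whether a comparable gap occurs on graphs with polynomially many nodes.
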